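\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}

\title{Shallow ReLU$^s$ Networks in Sobolev Spaces with $p<2$:\\
The Order of the Excess Dimension and Rigidity of Sparse Radon Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper measures how far shallow ReLU$^s$ networks fall behind classical methods when $W^{\alpha,p}$ is approximated in $L^p$, for $1\le p<2$ and $d\ge2$. Put $\kappa=\frac{2/p-1}{s+1}$. Networks of width $m$ attain every exponent below $\min\{\frac{\alpha}{d+\kappa},s+1\}$. Conversely, even with freely trained and unbounded weights, their worst-case error is at least of order $m^{-\alpha/(d+\kappa')}$, where $\kappa'=c_0\frac{d}{d+s}\kappa$ and $c_0>0$ is an absolute constant. For $s\le d$ and smoothness below saturation, the excess dimension is therefore of order $\kappa$, uniformly in $d$, $s$ and $p$. The lower bound rests on a rigidity theorem: a highly concentrated function whose filtered Radon transform has small support carries polynomially less information than its sparsity suggests.
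\end{abstract}

\section{Introduction}

Networks with the activation $\sigma_s(t)=\max\{0,t\}^s$, $s\in\mathbb N_0$, serve as trial spaces for differential equations and inverse problems. The solutions of such problems often have edges, fronts or spikes, and their regularity is then best described by $W^{\alpha,p}$ with $p<2$.

Splines and wavelets with $m$ parameters approximate this class in $L^p$ at the rate $m^{-\alpha/d}$, whatever the value of $p$. Shallow networks match this rate for $p\ge2$, at least up to smoothness $s+\frac{d+1}2$ \cite{MSX}. For $p<2$ the known rates are slower, and Li, Liu and Shi \cite{LLS} ask for a direct analysis that avoids the losses of embedding arguments. This leads to the question studied here: \emph{how large is the true loss, and how does it depend on the dimension, the integrability and the activation?}

Let $\Omega$ be the unit ball of $\R^d$, and set
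\[
\Sigma_m^s=\Big\{\sum_{i=1}^m c_i\sigma_s(w_i\cdot\mathbf x+b_i):c_i,b_i\in\R,\ w_i\in\R^d\Big\},\qquad
E_m=\sup_{\|f\|_{W^{\alpha,p}(\Omega)}\le1}\ \inf_{F\in\Sigma_m^s}\|f-F\|_{L^p(\Omega)} .
\]
We measure the loss by the \emph{excess dimension}
\[
\ex=\limsup_{m\to\infty}\frac{\alpha\log m}{\log(1/E_m)}-d .
\]
Thus networks perform as classical methods would in dimension $d+\ex$. The quantity that governs it turns out to be
\[
\kappa=\frac{2/p-1}{s+1}.
\]

The source of the loss is geometric. Each neuron is singular along a whole hyperplane. When $p<2$, a concentrated target has a very small $L^p$ norm, so the singularities of a good network must nearly cancel on most of the domain. Lattices of neurons produce much cancellation, and this gives the upper bound. Nearly complete cancellation is possible for only a few targets, and this gives the lower bound.

\subsection{Related Work}

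We first recall the known upper bounds and then the lower bounds.

Petrushev \cite{Pe} proved the rate $m^{-\alpha/d}$ for $p=2$. Mao, Siegel and Xu \cite{MSX} extended it to $p\ge2$ and left $p<2$ open. By passing through spectral Barron spaces, Li, Liu and Shi \cite{LLS} obtained
\[
\ex\le\frac{d^2+2d+2s}{d+2s}\qquad(s\ge1,\ \alpha<s+d\text{ an integer}).
\]
He and Tian \cite{HT} for $p>1$, and Li and Wang \cite{LW} for $p=1$, proved embeddings into the variation space at smoothness $s+1+\frac{d-1}p$. At that smoothness, the approximation theorem of Siegel \cite{Si} then gives
\[
\ex\le\frac{d(d-1)(2/p-1)}{d+2s+1}.
\]
For fixed $s$ and $p$, both bounds grow linearly in $d$.

To our knowledge, the best published general lower bound for $E_m$ is $(m\log m)^{-\alpha/d}$, which comes from the VC dimension and gives only $\ex\ge0$; see \cite{MSX}. Wang \cite{Wa} found sharp exponents for critical Besov classes with $p<1$. That work measures the error in Hilbert norms and bounds the outer weights.

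Several of our tools come from other subjects. That conditioning on a few random coordinates removes correlations is the pinning lemma of Montanari \cite{Mo} and of Raghavendra and Tan \cite{RT}. Its combination with subsampling follows the idea of Katz and Trevisan \cite{KT} for locally decodable codes. We also use Maurey's random rounding, the nets of Haussler and Welzl \cite{HW}, and C\'ordoba's maximal theorem \cite{Co}. A discrete relative of our rigidity theorem is the work of Katz and Silier \cite{KS}, who describe extremal point--line configurations by few parameters. The upper bound uses equally spaced slopes, as in linogram tomography \cite{EH}, and Schoenberg's exponential splines \cite{Sc}.

\subsection{Contributions}

The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives $\ex\le\kappa\le1$ for $\alpha\le(s+1)(d+\kappa)$. For $d\ge3$ this improves both bounds above and removes their growth in $d$.
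\item Theorem~\ref{thm:lower} gives $\ex\ge c_0\frac d{d+s}\kappa$ for unrestricted networks, with $c_0$ absolute. For $s\le d$ the two bounds agree up to a universal factor. This includes ReLU networks in every dimension $d\ge2$.
\item Theorem~\ref{thm:rigid} bounds the information carried by a function that is sparse both in space and in the Radon domain. Its statement does not involve networks.
\end{itemize}
We determine the order of the excess dimension and not its exact value. The constant $c_0$ given by the proof is very small.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:approx} states the approximation results, and Section~\ref{sec:rigid} states the rigidity theorem. Section~\ref{sec:concl} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Function Spaces and Transforms}

\paragraph{Sobolev spaces.} For noninteger $\alpha$, $W^{\alpha,p}$ is the Sobolev--Slobodeckij space. The function $\sigma_0$ is the Heaviside function. Constants denoted by $C$ or hidden in $\lesssim$ may depend on all fixed parameters, but not on the width or the scale. An \emph{absolute} constant depends on nothing.

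\paragraph{Filtered Radon transforms.} Write $\mathbf x=(x,z)\in\R^{d-1}\times\R$. The point $\theta=(a,b)\in\R^{d-1}\times\R$ stands for the hyperplane $z=a\cdot x+b$, and $\Theta=[-1,1]^d$. The frequency variables dual to $(a,b)$ are $(\xi,\zeta)$. The \emph{spectrum} of a function is the support of its Fourier transform. A \emph{profile} is a real Schwartz function $\psi$ on $\R$ whose spectrum is compact and avoids $0$. We put
\[
\mathcal R^\psi_nG(\theta)=n^d\iint G(x,z)\,\psi\big(n(z-a\cdot x-b)\big)\,dx\,dz .
\]

\subsection{Background: Information Inequalities}

Shannon entropy is denoted by $\Ent$ and mutual information by $I$, with natural logarithms. We identify a random variable $\K$ with the $\sigma$-field it generates and write $\E_\K$ for conditional expectation. For $\{0,1\}$-valued variables $\gamma_e$, $e\in\mathcal E$, concavity of the binary entropy gives
\begin{equation}\label{eq:I1}
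\sum_e\Ent(\gamma_e)\le C\Big(1+\E\sum_e\gamma_e\Big)\log(2+|\mathcal E|).
\end{equation}
If $\K\subset\K'$, then
\begin{equation}\label{eq:I2}
\sum_e\E\,|\E_{\K'}\gamma_e-\E_\K\gamma_e|
\le2\Big(\E\sum_e\gamma_e\Big)^{1/2}\Big(\sum_e\big[\Ent(\gamma_e\mid\K)-\Ent(\gamma_e\mid\K')\big]\Big)^{1/2}.
\end{equation}
This follows from Cauchy--Schwarz and the Hellinger bound $(t'-t)^2\le2(t+t')\,\mathrm{KL}(t'\|t)$ for Bernoulli laws.

We will enlarge $\sigma$-fields by adjoining fresh independent randomness and discrete variables. The \emph{cost} of an enlargement is the total conditional entropy of the discrete variables adjoined. By the chain rule, the mutual information with any earlier variable grows by at most the cost.

\section{Approximation Results}\label{sec:approx}

Throughout, $d\ge2$, $s\in\mathbb N_0$, $1\le p<2$ and $\alpha>0$.

\subsection{Upper Bounds}

\begin{theorem}[Approximation by lattice networks]\label{thm:upper}
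For every $r<\min\{\frac\alpha{d+\kappa},s+1\}$, one has $E_m\lesssim m^{-r}$.
\end{theorem}

The construction writes each frequency band of $f$ as a sum of ridge functions with equally spaced slopes. It then replaces each of these by a spline with equally spaced knots. The error consists of dilated periodic copies of partial Fourier coefficients of $f$, and such dilations do not increase $L^p$ norms by more than a constant. The proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bounds}

\begin{theorem}[Lower bound for unrestricted networks]\label{thm:lower}
There is an absolute constant $c_0>0$ such that
\[
E_m\gtrsim m^{-\alpha/(d+\kappa')},\qquad \kappa'=c_0\,\frac d{d+s}\,\kappa .
\]
\end{theorem}

The two theorems together give the main conclusion.

\begin{corollary}[Order of the excess dimension]
If $s\le d$ and $\alpha\le(s+1)(d+\kappa)$, then
\[
\frac{c_0}2\cdot\frac{2/p-1}{s+1}\le\ex\le\frac{2/p-1}{s+1}.
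\]
\end{corollary}

In this range the loss neither grows nor fades with the dimension. It vanishes linearly as $p\uparrow2$, and it is inversely proportional to $s+1$.

The hard targets are rows of bumps. For $\eps\in\{\pm1\}^N$, put
\[
f_\eps(x,z)=\sum_{j=0}^{N-1}\eps_j\,\varphi(Nx,Nz-j).
\]
It is convenient to work on the ball $\Omega^+=120d\,\Omega$.

\begin{proposition}[Most rows of bumps are hard]\label{prop:row}
There are $\varphi\in C_c^\infty(\R^d)$, supported in $\frac12\Omega$, and $c_1>0$ such that the following holds for large $N$ and $m\le N^{d+\kappa'}$. All but a fraction $e^{-N/10}$ of the sign vectors satisfy
\[
\inf_{F\in\Sigma_m^s}\|f_\eps-F\|_{L^p(\Omega^+)}\ge c_1N^{-(d-1)/p}.
\]
\end{proposition}

One has $\|f_\eps\|_{W^{\alpha,p}}\lesssim N^{\alpha-(d-1)/p}$, directly for integer $\alpha$ and by interpolation otherwise. Theorem~\ref{thm:lower} follows by taking $N=\lceil m^{1/(d+\kappa')}\rceil$ and dilating. Proposition~\ref{prop:row} is proved in Appendix~\ref{app:lower}.

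The lower bound also identifies the activations that suffer a loss.

\begin{corollary}[Dependence on the activation]
Let $\sigma$ be locally bounded and $C^\infty$ outside a finite set, and let $\alpha\in\mathbb N$. Shallow networks with activation $\sigma$ attain the rate $m^{-\alpha/d}$ on $W^{\alpha,p}$ in $L^p$ if and only if $\sigma$ is not piecewise polynomial.
\end{corollary}
\begin{proof}
If $\sigma$ is smooth and not a polynomial on some open interval, Mhaskar's theorem gives this rate for every $p$; see \cite{Mh} and \cite[Theorem 6.8]{Pi}. Otherwise $\sigma$ is piecewise polynomial of some degree $s$. By taking divided differences of $\sigma_s$, each neuron is then an $L^p$ limit of elements of $\Sigma_C^s$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Rigidity Analysis}\label{sec:rigid}

A function made of about $N$ bumps of diameter $1/N$ can carry about $N$ bits. The next theorem says that if its filtered Radon transform also has small support, then far fewer bits predict that transform on a typical small cube.

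For $\delta>0$ put $\Gamma=\lceil N^\delta\rceil$ and $\Box(\theta)=\theta+[-\Gamma/N,\Gamma/N]^d$.

\begin{theorem}[Rigidity of sparse Radon transforms]\label{thm:rigid}
Let $C_0=10^7$. Fix a profile $\psi$, an integer $J\ge1$ and $0<\tau\le(2-p)/(C_0J^2)$, and put $Z=N^\tau$. The following holds when $\delta>0$ is sufficiently small and $N$ is sufficiently large.

Let $1\le\lambda\le Z^J$ and $n=\lambda N$. Let $G$ be a random function with finitely many possible values, supported in $\Omega^+\cap\{|x|\le5\}$, such that $\|G\|_1\le n$ and
\[
\E\|G\|_p^p\le Z^Jn^{1-d},\qquad
\E\,\big|\{\theta\in\Theta:|\mathcal R_n^\psi G(\theta)|>1/n\}\big|\le\frac1{\lambda Z}.
\]
Let $\theta=(a,b)$ be uniform in $\Theta$ and independent of $G$. Then there is a random variable $\K$, which contains $a$ and is generated from $(G,a)$ and independent randomness, and there is a function $\Phi$ determined by $\K$, such that
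\[
I(G;\K)\le\frac NZ,\qquad
\mathbb P\Big(\Box(\theta)\subset\Theta\ \text{ and }\ \frac1{|\Box(\theta)|}\int_{\Box(\theta)}|\mathcal R_n^\psi G-\Phi|\le Z^{-J}\Big)\ge1-Z^{-1/4}.
\]
\end{theorem}

The transform is a sum of functions supported near thin slabs, one for each bump of $G$. Revealing a small random sample of the slabs makes transversal groups of them nearly independent, up to fourth moments. Independent terms cannot cancel on most of $\Theta$, so most of the variance of each group must lie on a small set. Cutting that set out lowers the variance by a power of $Z$, and a bounded number of repetitions finishes the proof.

Each repetition takes place in a smaller random cube of slopes $a$. This keeps the cost of the sample, and hence $C_0$, independent of $d$. The details are in Appendix~\ref{app:rigid}.

\section{Conclusion and Discussion}\label{sec:concl}

For $s\le d$ and smoothness below saturation, shallow ReLU$^s$ networks pay for $p<2$ with an excess dimension of order $\frac{2/p-1}{s+1}$. A fixed lattice of neurons attains this order, and training the inner weights can reduce it by at most a universal factor. Three questions are left open.
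\begin{itemize}
\item \textbf{The exact value.} We expect $\ex=\kappa$ for $d\ge3$. Our argument only counts information. Going further seems to require showing that functions with few random bits cannot agree with sparse trigonometric sums outside a small set. This resembles the open rigidity problem of Servedio and Viola \cite{SV}, although we prove no reduction.
\item \textbf{High powers in low dimension.} For fixed $d$ and $p$ and large $s$, our bounds have orders $s^{-2}$ and $s^{-1}$.
\item \textbf{Explicit targets.} Proposition~\ref{prop:row} holds for almost all sign vectors but exhibits none.
\end{itemize}

\appendix

\section{Symbol Table}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$N$, $n=\lambda N$ & frequencies of the target and of the transform\\
$Z$, $\Gamma$ & sparsity parameter $N^\tau$ and localization margin $\lceil N^\delta\rceil$\\
$X\lessapprox Y$ & $X\le C\Gamma^{C'}Y$, where $C'$ depends only on $d$ and $J$\\
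negligible & $O(N^{-A})$, where $A$ may be prescribed arbitrarily\\
$\mathcal N(O)$ & the set of $\theta$ for which $\Box(\theta)$ meets $O$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Suppose first that $(s+1)p>1$. Extend $f$ to a $2\pi$-periodic function of comparable norm. A smooth partition of frequency space into dyadic shells and $d$ double cones writes $f$ as a constant plus $d$ trigonometric polynomials for each dyadic $N$. After a permutation of coordinates, each has the form
\[
g(x,z)=\sum_{N/C\le|k|\le N}e^{ikz}g_k(x),\qquad \deg g_k\le N,\qquad\|g\|_p\lesssim N^{-\alpha}.
\]
Fix $m$ and a small $\delta>0$. The pieces with $N>m^{1/(d+\kappa)}$ contribute $O(m^{-\alpha/(d+\kappa)})$ and are dropped. We approximate each remaining piece separately and take real parts at the end.

\emph{Ridge expansion.} Take $\chi\in C_c^\infty((-\pi,\pi)^{d-1})$ equal to $1$ on the unit ball. Expand $\chi g_k$ in a Fourier series on the centered cube of side $2\pi N/|k|$. The frequencies are $ka$ with $a\in N^{-1}\mathbb Z^{d-1}$. Keep those with $|a|\le m^\delta$. By Bernstein's inequality, the rest is uniformly $O(m^{-A})$ for every $A$, and we omit such terms below. On $\Omega$ this gives
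\[
g=\sum_ke^{ikz}T_k(kx)=\sum_a\sum_kc_{k,a}e^{ik(z+a\cdot x)},\qquad T_k(y)=\sum_ac_{k,a}e^{ia\cdot y}.
\]
The function $T_k$ has period $2\pi N$ in each variable, and the mean of $|T_k|^p$ is $O(\|g_k\|_p^p)$.

\emph{Splines.} Put $K=\lceil3m/N^d\rceil$ and replace $e^{ikt}$ by
\[
S_k(t)=\sum_{j\in\mathbb Z}\Big(\frac k{k+jKN}\Big)^{s+1}e^{i(k+jKN)t}.
\]
By Poisson summation, $S_k^{(s+1)}$ is a sum of point masses on $\frac{2\pi}{KN}\mathbb Z$. So all the $S_k$ are splines of degree $s$ with the same knots. Each slope $a$ needs $O(KNm^\delta)$ neurons on $\Omega$, and the total width is $O(m^{1+d\delta})$.

\emph{Error.} The error of this replacement is
\[
\sum_{j\ne0}\sum_k\Big(\frac k{k+jKN}\Big)^{s+1}e^{i(k+jKN)z}\,T_k\big((k+jKN)x\big).
\]
The integers $k+jKN$ are distinct. For fixed $x$, the $L^p$ norm in $z$ is therefore at most a constant times the $\ell^2$ norm of the coefficients, and hence their $\ell^p$ norm. Since $|k+jKN|\ge N$, the argument of $T_k$ covers a full period as $x$ ranges over $[-\pi,\pi]^{d-1}$. The $p$th power of the error is thus at most
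\[
C\sum_{j\ne0}(K|j|)^{-(s+1)p}\sum_k\|g_k\|_p^p\lesssim K^{-(s+1)p}N^{2-p}\|g\|_p^p .
\]
The last step uses H\"older's inequality in $k$ and the Hausdorff--Young inequality in $z$.

The error for this piece is therefore $O(N^{-\alpha}(N^{d+\kappa}/m)^{s+1})$. Summing over $N$ gives error $O(m^{-\min\{\alpha/(d+\kappa),s+1\}}\log m)$ with width $O(m^{1+d\delta}\log m)$. Since $\delta$ is arbitrary, the theorem follows.

If $s=0$ and $p=1$, use the same estimate with an exponent $q>1$ and Nikolskii's inequality $\|g\|_q\lesssim N^{d(1-1/q)}\|g\|_1$. Then let $q\downarrow1$. \qed

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\subsection*{Step 1: Pinning random slabs}

\begin{lemma}\label{lem:pin}
Fix $A,\tau'>0$. Let $h$ be sufficiently small, $h^{-\tau'}\le M\le h^{-1/2}$, and $|\Pi|\le h^{-A}$. Suppose that a $\sigma$-field $\K_0$ determines, for $\pi\in\Pi$, slabs
\[
S_\pi=\{\theta\in\Theta:|b+a\cdot x_\pi-z_\pi|\le h\}
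\]
and functions $\phi_\pi:\Theta\to[-1,1]$ vanishing off $S_\pi$. Suppose that it also determines a partition of $\Pi$ into classes $v$, such that slopes $x_\pi$ in different classes are at least $M^{2000}h$ apart. Let $g_\pi\in\{0,1\}$ be random, with $\E\sum g_\pi\le M/h$.

Then $\K_0$ has an enlargement $\K$ of cost at most $1/(Mh)$ with the following property. Put
\[
X_v=\sum_{\pi\in v}(g_\pi-\E_\K g_\pi)\phi_\pi,\qquad V=\sum_v\E_\K X_v^2,\qquad\Xi=\sum_{v\ne v'}X_vX_{v'}.
\]
There are a set $\mathcal G\subset\Theta$ and a function $e\ge0$, both determined by $\K$, with $\E|\Theta\setminus\mathcal G|\le1/M$ and $\E\int_{\mathcal G}e\le1/M$, such that
\begin{equation}\label{eq:pin}
|\E_\K\Xi|\le e,\qquad(\E_\K\Xi^2)^{1/2}\le2V+e\qquad\text{on }\mathcal G.
\end{equation}
\end{lemma}

\begin{proof}
Put $U=M^4$, $D_1=M^{200}$ and $\ell=\log(1/h)$. Call $\pi$ \emph{active} if $g_\pi=1$. Call $\pi,\pi'$ \emph{close} if $|x_\pi-x_{\pi'}|<D_1h$. Close indices belong to the same class.

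\emph{Bounding multiplicities.} The slabs divide $\Theta$ into $O(|\Pi|^d)$ cells. Sample the active indices with probability $C\ell/U$ and take a union bound over the cells. This shows that some set of at most $C\ell U^{-1}\sum g_\pi$ active slabs covers every point lying in more than $U$ active slabs. Do the same for the thick slabs $S^+_\pi$, defined with $3\sqrt d\,D_1h$ in place of $h$, using the threshold $D_1U$.

Reveal both index sets, and let $\mathcal G$ be the part of $\Theta$ that the chosen thin and thick slabs do not cover. By \eqref{eq:I1}, the cost is $O(M^{-3}\ell^2/h+\ell)$. Moreover $\E|\Theta\setminus\mathcal G|\lesssim M^{-3}\ell$.

\emph{Revealing a sample.} Give each index an independent Poisson clock of rate one, and choose $t$ uniformly in $[0,M^{-3}]$. Reveal $t$, the clocks up to time $t$, and $g_\pi$ for every index whose clock has rung. This defines $\K=\K_t$. By \eqref{eq:I1}, the additional cost is $O(M^{-2}\ell/h)$, so the total is at most $1/(Mh)$. Write $\bar g_\pi=g_\pi-\E_\K g_\pi$. Since $\K$ determines $\mathcal G$,
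\begin{equation}\label{eq:mult}
\sum_{\pi:\,\theta\in S_\pi}\E_\K g_\pi\le U,\qquad\sum_{\pi:\,\theta\in S_\pi}|\bar g_\pi|\le2U\qquad(\theta\in\mathcal G).
\end{equation}

\emph{A covariance estimate.} Consider at most $|\Pi|^2$ variables $\gamma_i\in\{0,1\}$, defined before the clocks were drawn, with $\E\sum\gamma_i\le M'/h$ for some $M'\ge1$. Attach an index $\pi(i)$ to each. For $D\ge1$ let
\[
\mathrm{err}(\theta)=\sum_i\sum_{l=1}^3\sum_{\pi_1,\dots,\pi_l}\big|\Cov_\K(\gamma_i,\bar g_{\pi_1}\cdots\bar g_{\pi_l})\big| .
\]
The sum is restricted to terms for which $\theta$ lies in $S_{\pi(i)}$ and in every $S_{\pi_k}$, and for which $|x_{\pi_k}-x_{\pi(i)}|\ge Dh$ for every $k$. We claim that
\begin{equation}\label{eq:cov}
\E\int_{\mathcal G}\mathrm{err}\lesssim M'U^4D^{-1/8}.
\end{equation}

The signs of the covariances are determined by $\K$. So the left side equals $\E\sum_i(\gamma_i-\E_\K\gamma_i)\Lambda_i$, where
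\[
\Lambda_i=\sum_{\boldsymbol\pi}u_{\boldsymbol\pi},\qquad
u_{\boldsymbol\pi}=\pm\bar g_{\pi_1}\cdots\bar g_{\pi_l}\,|\mathcal G\cap S_{\pi(i)}\cap S_{\pi_1}\cap\dots\cap S_{\pi_l}| .
\]
Two slabs whose slopes differ by at least $Dh$ meet in measure $O(h/D)$. Hence \eqref{eq:mult} gives
\[
\sum_{\boldsymbol\pi}|u_{\boldsymbol\pi}|\le CU^3h,\qquad
\sum_{\boldsymbol\pi\ni\pi'}|u_{\boldsymbol\pi}|\le CU^2h/D\quad\text{for each }\pi'.
\]

Let $\mathcal S$ be the set of indices whose clocks ring in $(t,t+D^{-1/4}]$, and put $\K'=\K_{t+D^{-1/4}}$. The set $\mathcal S$ is an independent sample of rate $q\asymp D^{-1/4}$. Estimate $\Lambda_i$ by $\sum_{\boldsymbol\pi\subset\mathcal S}q^{-|\boldsymbol\pi|}u_{\boldsymbol\pi}$, where $|\boldsymbol\pi|$ counts distinct indices. This estimate is unbiased and is determined by $\K'$. Only tuples that share an index are correlated, so its variance is $O(q^{-3}U^5h^2/D)$.

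Clip the estimate to $[-CU^3h,CU^3h]$, which does not increase its error, and substitute it for $\Lambda_i$. We obtain
\[
\E\int_{\mathcal G}\mathrm{err}\lesssim M'U^{5/2}D^{-1/8}+U^3h\sum_i\E|\E_{\K'}\gamma_i-\E_\K\gamma_i| .
\]
The function $t\mapsto\sum_i\Ent(\gamma_i\mid\K_t)$ is nonincreasing, and it is $O(M'\ell/h)$ by \eqref{eq:I1}. Its decrease over a time $D^{-1/4}$, averaged over $t$, is therefore $O(D^{-1/4}M^3M'\ell/h)$. Now \eqref{eq:I2} proves \eqref{eq:cov}.

\emph{Two applications.} Let $e_1$ be the function $\mathrm{err}$ for the variables $g_\pi$ and $D=D_1$. Then $\E\int_{\mathcal G}e_1\lesssim M^{-8}$.

Next take $D=M^{2000}$ and the products $g_\pi g_{\pi'}$, attached to $\pi$. Set a product to zero unless $\pi,\pi'$ are close and $S_\pi\cap S_{\pi'}$ meets $\mathcal G$. For the remaining pairs $S_\pi\subset S^+_{\pi'}$, so each $\pi$ has at most $D_1U$ active partners. We may thus take $M'=M^{205}$, and the resulting function $e_2$ satisfies $\E\int_{\mathcal G}e_2\lesssim M^{-29}$.

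\emph{Moments of $\Xi$.} Fix $\theta\in\mathcal G$. Clearly $|\E_\K\Xi|\le e_1$. Expand $\E_\K\Xi^2$ over quadruples in which $\pi_1,\pi_2$ lie in different classes, and so do $\pi_3,\pi_4$. The quadruples in which some index is close to none of the other three contribute at most $4e_1$.

Every other quadruple splits into two close pairs, as $(13)(24)$ or as $(14)(23)$. In the first case, abbreviating $g_{\pi_k}$ to $g_k$,
\[
\Cov_\K(\bar g_1\bar g_3,\bar g_2\bar g_4)=\Cov_\K(g_1g_3,\bar g_2\bar g_4)-\E_\K g_1\Cov_\K(g_3,\bar g_2\bar g_4)-\E_\K g_3\Cov_\K(g_1,\bar g_2\bar g_4).
\]
By \eqref{eq:mult}, factorizing these expectations changes the sum by at most $e_2+2Ue_1$. The factorized sum is $\sum_{v\ne v'}V_vV_{v'}$, where $V_v$ is the part of $\E_\K X_v^2$ that comes from close pairs. Also $\sum_v|V_v|\le V+e_1$. The second case is identical, so
\[
\E_\K\Xi^2\le2(V+e_1)^2+C(Ue_1+e_2).
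\]
The function $e=2e_1+C(Ue_1+e_2)^{1/2}$ has the required properties.
\end{proof}

\subsection*{Step 2: Families and cutoffs}

A \emph{family of width $w$} consists of real functions $Y_u$ on $\R^d$, indexed by $w$-separated slopes $x_u$ with $|x_u|\le6$. We require that $\|Y_u\|_1+\|Y_u\|_\infty\le N^C$ and that $Y_u$ has spectrum in
\[
\{(\xi,\zeta):n/C\le|\zeta|\le Cn,\ |\xi-\zeta x_u|\le Cnw\}.
\]
The constant $C$ may grow during the boundedly many steps below. These spectra have bounded overlap, so every subfamily satisfies
\begin{equation}\label{eq:bessel}
\Big\|\sum_uY_u\Big\|_2^2\lesssim\sum_u\|Y_u\|_2^2 .
\end{equation}
In the coordinates $\iota_u(a,b)=(nwa,\,n(b+a\cdot x_u))$, the spectrum of $Y_u$ lies in a fixed ball. A \emph{plank} is a set $\iota_u^{-1}(k+[-\Gamma,\Gamma]^d)$.

Fix a real Schwartz function $\varpi(a)$ with compact spectrum and $\varpi\ge1$ on $[-1,1]^{d-1}$. Divide $\R^d$ into cubes $Q$ of side $1/n$, and group them into vertical columns $u$ with centers $x_u$. Let $m_Q$ be the mean of $|G|$ on $Q$.

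\begin{lemma}\label{lem:col}
The functions $Y_u=\varpi\,\mathcal R_n^\psi(G1_u)$ form a family of width $1/n$, and
\[
\sum_u\|Y_u\|_q^q\lesssim n^{-1}\sum_Qm_Q^q\qquad(q=1,2).
\]
\end{lemma}
\begin{proof}
Each function $\varpi(a)\psi(n(z-a\cdot x-b))$ with $(x,z)\in u$ has the required spectrum. If $z_Q$ is the height of the center of $Q$, then
\[
|Y_u(\theta)|\lesssim\sum_{Q\subset u}m_Q\,(1+|a|)^{-d}\big(1+n|z_Q-a\cdot x_u-b|\big)^{-2}.
\]
Each weight has integral $O(1/n)$, and the weights of one column have bounded sum. This gives the case $q=1$, and Cauchy--Schwarz gives $q=2$.
\end{proof}

We use the following form of C\'ordoba's theorem \cite{Co}. In the plane, the maximal operator over rectangles of eccentricity $R\ge2$ in arbitrary directions has $L^2$ norm $O(\log^2R)$.

\begin{lemma}\label{lem:cut}
Let $(Y_v)$ be a family of width $w\in[1/n,1/\lambda]$. Let $\Theta'\subset\Theta$ be a box, and let $O_1,O_2\subset\Theta'$. There are sets $O_i^*$, determined by $O_i$ and the slopes, with
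\[
|O_i^*|\lessapprox|O_i|,\qquad|\mathcal N(O_i^*)|\lessapprox\lambda|O_i|.
\]
There are also functions $0\le\eta_v\le1$ such that $(\eta_vY_v)$ is a family of width $w$ and, up to negligible errors:
\begin{enumerate}
\item[(i)] $\|\eta_vY_v\|_1\le\int_{\Theta'}|Y_v|$ and $\|\eta_vY_v\|_2^2\lessapprox\int_{\Theta'\setminus(O_1\cup O_2)}Y_v^2$;
\item[(ii)] $\eta_vY_v=Y_v$ on $\Theta'\setminus(O_1^*\cup O_2^*\cup\partial)$, where $\partial$ is the union of the planks not contained in $\Theta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the planks with $k\in\mathbb Z^d$. Call one \emph{$i$-heavy} if $O_i$ occupies at least the fraction $\gamma=\frac14(2\Gamma^2)^{-d}$ of it. Let $O_i^*$ be the union of the $i$-heavy planks, and $O_i^{**}$ the union of their doubles.

The average over a plank is dominated by a composition of $d-1$ planar averages, over parallelograms in the planes $(a_l,b)$. So on $O_i^{**}$ a composition of $d-1$ C\'ordoba maximal operators, applied to $1_{O_i}$, is $\gtrsim\gamma$. Hence $|O_i^{**}|\lessapprox|O_i|$.

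Since $\Gamma/N\le\Gamma/(nw)$, each point of $\mathcal N(O_i^*)$ lies within vertical distance $C\Gamma/N$ of $O_i^{**}$. The vertical sections of $O_i^{**}$ are unions of intervals of length at least $\Gamma/n$. Therefore $|\mathcal N(O_i^*)|\lesssim\lambda|O_i^{**}|$.

Call a plank \emph{good} if it lies in $\Theta'$ and is heavy for neither set. Take a Schwartz function $\eta\ge0$ with integral one and spectrum in a sufficiently small ball. Then $\sum_k\eta(\cdot-k)=1$. Put $\eta_v=\sum_{k\text{ good}}\eta(\iota_v-k)$. The products $\eta_vY_v$ form a family of width $w$. Moreover, $\eta_v$ is negligible off the good planks, and $1-\eta_v$ is negligible off the other planks. This proves (ii) and the first half of (i).

Finally, divide the good planks into grid cubes of side $1/\Gamma$ in the coordinates $\iota_v$. At most half of each cube lies in $O_1\cup O_2$. By Bernstein's inequality, $Y_v$ differs on each cube from a polynomial of degree $A$ by $O(N^C\Gamma^{-A})$. The $L^2$ norm of such a polynomial on a cube is at most $C_A$ times its norm on any subset of half the measure. Summing over the cubes, with $A$ large, completes (i).
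\end{proof}

\subsection*{Step 3: The iteration}

Put
\[
\Delta=Z^{J/(2-p)},\qquad M=\Delta^{30},\qquad\nu=\frac1{\lambda Z},\qquad w_j=\frac{M^{2002j}}n\quad(0\le j\le32J).
\]
The hypothesis on $\tau$ gives $nw_j\le N^{1/2}$. Also $\nu\ge Z^{-2J}\ge\max\{1/M,N^{-1/2}\}$. We take $\delta$ so small that all factors hidden in $\lessapprox$ are at most $Z^{1/8}$. Let $B=\varpi\mathcal R_n^\psi G$ and $P=\{\theta\in\Theta:|\mathcal R_n^\psi G(\theta)|>1/n\}$.

Let $T_0=[-1,1]^{d-1}$. Let $T_{j+1}$ be the dyadic subcube of $T_0$ that contains the random slope $a$ and has side in $(\frac1{nw_j},\frac2{nw_j}]$. Write
\[
\Theta_j=T_j\times[-1,1],\qquad\langle X\rangle_j=\E\,\frac1{|\Theta_j|}\int_{\Theta_j}X .
\]
The objects of stage $j$ will depend on $a$ only through $T_j$. Given these objects, $T_{j+1}$ is uniform among the subcubes of $T_j$, so their averages $\langle\cdot\rangle_j$ and $\langle\cdot\rangle_{j+1}$ agree.

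\emph{Induction hypothesis.} At stage $j$ we have a $\sigma$-field $\K_j$ of cost at most $jn/M$, a random family $(Y_u)$ of width $w_j$, and a decomposition
\begin{equation}\label{eq:state}
B=\Phi_j+\sum_uY_u+\rho_j\qquad\text{on }\Theta_j\setminus(O_j\cup O_j').
\end{equation}
The $\sigma$-field determines $T_j$, the slopes $x_u$, the function $\Phi_j$ and the set $O_j'$. The following bounds hold:
\begin{gather}
\E\sum_u\|Y_u\|_1\lessapprox\Delta^6|\Theta_j|,\qquad
\E\sum_u\|Y_u\|_2^2\lessapprox Z^{4J-j/4}|\Theta_j|,\qquad
\langle\rho_j^2\rangle_j\lessapprox Z^{-4J},\label{eq:norms}\\
\langle1_{O_j}\rangle_j\lessapprox\nu,\qquad
\langle1_{O_j'}\rangle_j\lessapprox\nu Z^{1/2},\qquad
\langle1_{\mathcal N(O_j\cup O_j')}\rangle_j\lessapprox Z^{-1/2}.\label{eq:sets}
\end{gather}

\emph{Stage $0$.} By Jensen's inequality, $\E\sum m_Q^p\le nZ^J$. Split $G$ according to three kinds of cubes.

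The cubes with $m_Q>Z^{3J}$ number at most $n\nu$ in expectation. On $\Theta$, the transform of each is negligible outside a slab of thickness $O(\Gamma/n)$. Let $O_0$ be the union of these slabs.

The cubes with $m_Q\le\Delta^{-5}$ satisfy $\E\sum m_Q^2\le nZ^{-4J}$. By Lemma~\ref{lem:col} and \eqref{eq:bessel}, their transform can be placed in $\rho_0$. This is where $p<2$ is used.

The remaining cubes satisfy $\E\sum m_Q\le n\Delta^6$ and $\E\sum m_Q^2\le nZ^{4J}$. Lemma~\ref{lem:col} turns them into the required family. Take $\Phi_0=0$, $O_0'=\emptyset$ and $\K_0$ trivial.

\medskip
We pass from stage $j<32J$ to stage $j+1$ in four parts. All averages below are taken over $\Theta_{j+1}$.

\emph{(a) Grouping.} Adjoin $T_{j+1}$ and a uniformly shifted grid of cubes $v\subset\R^{d-1}$ of side $w_{j+1}$. A given slope $x_u$ lies within $M^{2001}w_j$ of the boundary of its grid cube with probability $O(1/M)$. Move those $Y_u$ into the remainder. By \eqref{eq:bessel}, this respects \eqref{eq:norms}. Sum the others to form $Y_v=\sum_{x_u\in v}Y_u$. This is a family of width $w_{j+1}$, and
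\begin{equation}\label{eq:group}
\Big\langle\sum_v|Y_v|\Big\rangle\lessapprox\Delta^6,\qquad
\Big\langle\sum_vY_v^2\Big\rangle\lessapprox Z^{4J-j/4}.
\end{equation}

\emph{(b) Rounding and pinning.} The sampling theorem and the Plancherel--P\'olya inequality give
\[
Y_u=\sum_ky_{u,k}\,\phi(\iota_u-k),\qquad\sum_k|y_{u,k}|\lesssim n(nw_j)^{d-1}\|Y_u\|_1 .
\]
Here $k$ runs over a fixed lattice, and $\phi$ is a fixed real Schwartz function with $|\phi|\le1$. Restrict each term to its plank, at a negligible error, and keep the terms whose planks meet $\Theta_{j+1}$. A term is kept with probability $\lessapprox|\Theta_{j+1}|/|\Theta_j|$. So the kept coefficients satisfy $\E\sum|y_{u,k}|\lessapprox n\Delta^6$.

Round each kept coefficient, independently and without bias, to an adjacent multiple of $M^{-1/2}$. The variance is at most $M^{-1/2}|y_{u,k}|$. Hence the rounded functions $\widetilde Y_v$ satisfy
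\begin{equation}\label{eq:round}
\Big\langle\Big(\sum_v(\widetilde Y_v-Y_v)\Big)^2+\sum_v(\widetilde Y_v-Y_v)^2\Big\rangle\lessapprox M^{-1/2}\Delta^6\le Z^{-4J}.
\end{equation}
Using $N^C$ copies of each term with each sign, write $\widetilde Y_v=M^{-1/2}\sum_{\pi\in v}g_\pi\phi_\pi$ with $g_\pi\in\{0,1\}$.

Rescale $T_{j+1}$ to $T_0$. Each $\phi_\pi$ is then supported in a slab with $h=\Gamma/n$. Slopes in different classes are at least $M^{2001}/n\ge M^{2000}h$ apart. Also $\E\sum g_\pi\lessapprox M^{1/2}n\Delta^6$, so $\E\sum g_\pi\le M/h$. Lemma~\ref{lem:pin} gives $\K=\K_{j+1}$ at an additional cost of at most $n/M$. From now on we normalize $X_v=\widetilde Y_v-\E_\K\widetilde Y_v$. This divides $V$ and $\Xi$ by $M$, so \eqref{eq:pin} remains true.

\emph{(c) Locating the variance.} Put $O=(O_j\cup P)\cap\Theta_{j+1}$. Let $O'$ be the set of $\theta\in\Theta_{j+1}$ such that $\theta\in O_j'$, or $\theta\notin\mathcal G$, or $\mathbb P(\theta\in O\mid\K)>Z^{-1/2}$. Then $\K$ determines $O'$, and Markov's inequality gives $\langle1_{O'}\rangle\lessapprox\nu Z^{1/2}$.

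Let $S=\sum_vX_v$. Since $|B|\lesssim1/n$ off $P$, equations \eqref{eq:state} and \eqref{eq:round} show that
\[
S=\mu+\rho\quad\text{on }\Theta_{j+1}\setminus(O\cup O'),\qquad\langle\rho^2\rangle\lessapprox Z^{-4J},
\]
where $\mu$ is determined by $\K$.

Fix $\theta\notin O'$, and let $\mathcal A$ be the event $\theta\notin O$. We have $\E_\K S=0$ and $\E_\K S^2\le V+e$. Splitting $\E_\K S$ over $\mathcal A$ and its complement gives
\[
|\mu|\lesssim(\E_\K\rho^2)^{1/2}+Z^{-1/4}(V+e)^{1/2}.
\]
Consequently $\E_\K[1_{\mathcal A}S^2]\lesssim\E_\K\rho^2+Z^{-1/2}(V+e)$. Now use the identity $\sum X_v^2=S^2-\Xi$, together with \eqref{eq:pin} and Cauchy--Schwarz:
\[
\E_\K\Big[1_{\mathcal A}\sum_vX_v^2\Big]=\E_\K[1_{\mathcal A}S^2]-\E_\K\Xi+\E_\K[1_{\mathcal A^c}\Xi]\lesssim\E_\K\rho^2+e+Z^{-1/4}V .
\]
Put $\bar Y_v=Y_v-\E_\K Y_v$. Centering is a contraction in $L^2$. Averaging the last bound and using \eqref{eq:group} and \eqref{eq:round}, we get
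\begin{equation}\label{eq:gain}
\Big\langle1_{(O\cup O')^c}\sum_v\bar Y_v^2\Big\rangle\lessapprox Z^{4J-(j+1)/4}.
\end{equation}

\emph{(d) Cutting.} Apply Lemma~\ref{lem:cut} to the family $(\bar Y_v)$, the box $\Theta_{j+1}$ and the sets $O,O'$. The new family is $(\eta_v\bar Y_v)$, and we set
\[
\Phi_{j+1}=\Phi_j+\sum_v\E_\K Y_v,\qquad O_{j+1}=O_j\cup O^*,\qquad O_{j+1}'=O_j'\cup(O')^*\cup\partial .
\]
Part (ii) of the lemma gives \eqref{eq:state}. Part (i), with \eqref{eq:group} and \eqref{eq:gain}, gives \eqref{eq:norms}. The boundary layer $\mathcal N(\partial)$ occupies a fraction $\lessapprox w_j/w_{j+1}+1/N\lesssim\nu$ of $\Theta_{j+1}$. Since $\lambda\nu=1/Z$, the measure bounds of the lemma give \eqref{eq:sets}. This completes the induction.

\medskip
\emph{Conclusion.} At $j=32J$, inequalities \eqref{eq:bessel} and \eqref{eq:norms} give $B=\Phi_j+\rho$ on $\Theta_j\setminus(O_j\cup O_j')$, with $\langle\rho^2\rangle_j\lessapprox Z^{-4J}$. Given all the objects constructed, the random point $\theta$ is uniform in $\Theta_j$.

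By \eqref{eq:sets}, the cube $\Box(\theta)$ avoids $O_j\cup O_j'$ except with probability $\lessapprox Z^{-1/2}$. It then lies in $\Theta_j$, because $\partial$ contains the complement of $\Theta_j$. By Markov's inequality, the mean of $|\rho|1_{\Theta_j}$ on $\Box(\theta)$ is at most $Z^{-J}$ except with probability $\lessapprox Z^{-J}$.

Take $\Phi=\Phi_j/\varpi$ and $\K=(\K_j,a)$. The position of $a$ within $T_j$ is fresh randomness, so $I(G;\K)\le32Jn/M\le N/Z$. \qed

\section{Proof of Proposition~\ref{prop:row}}\label{app:lower}

\subsection*{Step 1: Reduction to polynomially bounded weights}

The first lemma is an elementary form of Prony's recurrence.

\begin{lemma}\label{lem:prony}
If $T(j)=\sum_{i=1}^Hc_i\omega_i^j$ with $\omega_i\ne0$, then $|T(0)|\le\sum_{0<|j|\le H}|T(j)|$.
\end{lemma}
\begin{proof}
Write $\prod_i(\omega-\omega_i)=\sum_jq_j\omega^j$, and let $q_{j_0}$ be a coefficient of largest modulus. The claim follows from $\sum_jq_jT(j-j_0)=0$.
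\end{proof}

\begin{lemma}\label{lem:tame}
For each $A$ there is a constant $C$ with the following property. Let $R\ge m$ be sufficiently large, and let $F\in\Sigma_m^s$ satisfy $\|F\|_{L^1(4\Omega)}\le1$. Then some $\widetilde F\in\Sigma^s_{Cm}$, with inner parameters bounded by $C$ and outer weights bounded by $R^C$, satisfies
\[
\Big|\int(F-\widetilde F)\phi\Big|\le R^{-A}
\]
for every $\phi\in C_c^\infty(\Omega)$ that annihilates polynomials of degree at most $s$ and has $|\partial^\gamma\phi|\le R^{|\gamma|}$ for $|\gamma|\le C$.
\end{lemma}
\begin{proof}
Neurons whose hyperplanes miss $4\Omega$ are polynomials there. Normalize the others so that $|w_i|=1$. Reversing the sign of $(w_i,b_i)$ changes a neuron only by a sign and a polynomial.

Put $r=R^{-2}$. Link two neurons if their parameters agree, up to sign, within $r/(100m)$. Call the connected components \emph{clusters}. It suffices to replace each cluster $\mathcal C$ that has a hyperplane meeting $\Omega$.

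Choose coordinates in which that hyperplane is $z=0$ and the center of $\Omega$ lies on the $z$-axis. The cylinder $|x|\le2$, $|z|\le1$ then lies in $4\Omega$. Modulo polynomials, the cluster equals
\[
\sum_{i\in\mathcal C}c_i\sigma_s(z-l_i(x)),\qquad l_i(x)=\theta_i\cdot(x,1),\qquad|\theta_i|\le r/4 .
\]

The affine form of a neuron outside $\mathcal C$, restricted to the graph of $l_i$, has norm $\gtrsim r/m$. Fix a large $C_1$. Outside a set of $x$ of measure $O(m^3R^{2-C_1})$, the knots $l_i(x)$, $i\in\mathcal C$, are at distance at least $R^{-C_1}$ from all other knots of $F(x,\cdot)$, and $\|F(x,\cdot)\|_{L^1[-1,1]}\le R^{C_1}$. Call such $x$ with $|x|\le2$ \emph{regular}.

For regular $x$, test $\partial_z^{s+1}F(x,\cdot)$ against $e^{i\zeta z}$ times a cutoff that isolates the knots of $\mathcal C$. This gives
\[
\Big|\sum_{k\in\mathcal C}c_ke^{i\zeta l_k(x)}\Big|\le R^{C}(1+|\zeta|)^{s+1}.
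\]
If $C_1$ is large enough, then for every $|x|\le1$ there is $|y|\le1/m$ such that all $x+jy$ with $0<|j|\le m$ are regular. Lemma~\ref{lem:prony} therefore extends the bound to all $|x|\le1$. By Fourier inversion, every smooth $g$ satisfies
\begin{equation}\label{eq:cluster}
\Big|\sum_{i\in\mathcal C}c_ig(l_i(x))\Big|\le R^{C_2}\|g(r\,\cdot)\|_{C^{s+3}[-2,2]}\qquad(|x|\le1),
\end{equation}
where $C_2$ depends only on $d$ and $s$.

Take $g(t)=t^j$ and compare coefficients in $x$. This shows that $|\sum c_i(\theta_i/r)^\gamma|\le C_\gamma R^{C_2}$ for every multi-index $\gamma$. Given $A'\ge s+3$, fix a finite subset of $\frac14\Omega$ that is unisolvent for polynomials of degree $A'$. Place new neurons at $r$ times these points, with weights chosen to match the moments $\sum c_i\theta_i^\gamma$ for $|\gamma|\le A'$. The new weights are $O(R^{C_2})$.

To compare the two sums, fix $x$ and take $g(t)=\int\sigma_s(z-t)\phi(x,z)\,dz$. Its Taylor polynomial of degree $A'$ contributes equally to both. By \eqref{eq:cluster} and the bound on the new weights, the remainder contributes $O(R^{C_2}(Rr)^{A'})$. Integrate in $x$, sum over the clusters and take $A'$ large.
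\end{proof}

\subsection*{Step 2: The transforms of an approximating network}

Put $d_*=\min\{d-1,s+1\}$ and
\[
\kappa_0=\frac{(2-p)\,d_*}{225\,C_0(s+1)^2},\qquad L=N^{\kappa_0},\qquad Z=L^{d_*},\qquad J=\Big\lceil\frac{14(s+1)}{d_*}\Big\rceil .
\]
Then $J\le15(s+1)/d_*$, so $\tau=\kappa_0d_*$ is admissible in Theorem~\ref{thm:rigid}. Also $Z^J\ge L^{14(s+1)}$. Since $2-p\ge2/p-1$ and $\frac{d_*}{s+1}\ge\frac d{2(d+s)}$, we have $\kappa_0\ge\kappa'$ with $c_0=1/(450C_0)$. It is therefore enough to treat $m\le N^dL$. Put also
\[
W=(ZL^2)^{1/(d-1)}\le L^3,\qquad H=\lfloor L^2\rfloor,
\]
and take $\delta$ so small that $\Gamma^d=o(L)$.

\emph{The bump.} Let $\psi_0(t)$ be $\cos(4\pi t)\frac{\sin\pi t}{\pi t}$ times a real Schwartz function with spectrum in $[-1,1]$ and value $1$ at $0$. This is a profile. It equals $1$ at $0$ and vanishes at the other integers. Choose $0<t_0<1$ such that
\[
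|\psi_0(t)-1|+\sum_{j\ne0}|\psi_0(t+j)|\le\tfrac12\qquad(|t|\le t_0).
\]
Let $\varphi\ge0$ be smooth, with integral one and support in the ball of radius $t_0/(2\sqrt d)$. For $\theta\in\Theta$ and $0\le j<N$,
\begin{equation}\label{eq:read}
|Nb-j|\le t_0/2\quad\Longrightarrow\quad|\mathcal R_N^{\psi_0}f_\eps(\theta)-\eps_j|\le\tfrac12 .
\end{equation}

Suppose that the proposition fails for arbitrarily large $N$, with $c_1\le1$ to be chosen. Let $\eps$ be uniform on the exceptional sign vectors, so that $\Ent(\eps)\ge(\log2-\frac1{10})N$. Choose $F=F_\eps\in\Sigma_m^s$ with $\|F-f_\eps\|_{L^p(\Omega^+)}\le c_1N^{-(d-1)/p}$, and set it to zero outside $\Omega^+$. Then $\|F\|_p^p\lesssim N^{1-d}$.

\emph{The low band.} Fix a smooth $0\le\chi\le1$ on $\R^{d-1}$ that equals $1$ for $|x|\le1$ and vanishes for $|x|\ge2$. Put $B_0=\mathcal R_N^{\psi_0}(\chi F)$.

Apply Lemma~\ref{lem:col} to $\chi(F-f_\eps)$ with $n=N$. Here $\sum m_Q^p\le c_1N$. Use the $L^1$ bound for the cubes with $m_Q>1$, and the $L^2$ bound with \eqref{eq:bessel} for the others. This gives
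\begin{equation}\label{eq:low}
\int_\Theta|B_0-\mathcal R_N^{\psi_0}f_\eps|\lesssim c_1^{1/2}.
\end{equation}

\emph{The high bands.} For a profile $\psi$, let $\Psi(t)=\int\sigma_s(u-t)\psi(u)\,du$. This is the profile with $\Psi^{(s+1)}=(-1)^{s+1}s!\,\psi$. Define
\[
k(a,b)=\int\chi(x)\Psi(a\cdot x+b)\,dx,\qquad\text{so that}\qquad
\widehat k(\xi,\zeta)=(2\pi)^{d-1}|\zeta|^{1-d}\chi(\xi/\zeta)\widehat\Psi(\zeta).
\]
Thus $k$ is a Schwartz function with compact spectrum. Let $k_0$ be the kernel of $\psi_0$.

Choose a profile $\psi_*$ whose kernel satisfies $\widehat k_*=\chi(\xi/\zeta)\upsilon(\zeta)$. Here $\upsilon\in C_c^\infty(\R\setminus\{0\})$ is real and even, and equals $1$ for $\frac12\le|\zeta|\le4$. For $|x_0|\le1$ and dyadic $\lambda\in[W/2,HW]$, put
\[
G_\lambda=\lambda^{s+1}\chi\Big(\frac{\lambda(x-x_0)}W\Big)F,\qquad
B_\lambda=\mathcal R^{\psi_*}_{\lambda N}G_\lambda,\qquad
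k_\lambda(a,b)=W^{d-1}\lambda\,k_*\big(Wa,\lambda(b+a\cdot x_0)\big).
\]
Note that $\lambda\le L^5$.

We claim that there are $O(m)$ points $\theta_i=(a_i,b_i)$ and weights $|\gamma_i|\le N^C$ such that, for $\lambda=0$ and for every dyadic $\lambda$ above,
\begin{equation}\label{eq:atoms}
\Big|B_\lambda(\theta)-\sum_i\gamma_ik_\lambda\big(N(\theta_i-\theta)\big)\Big|\le N^{-2}\qquad(\theta\in\Theta).
\end{equation}
The test function that defines $B_\lambda(\theta)$ is an $(s+1)$st derivative in $z$. Inside this derivative, insert a smooth cutoff that equals $1$ for $|z|\le10d$ and vanishes for $|z|\ge20d$. The change is negligible. The new test function is supported in $\frac14\Omega^+$ and annihilates polynomials of degree at most $s$.

After a dilation, Lemma~\ref{lem:tame} with $R=N^{d+1}$ and $A$ large replaces $F$ by $\widetilde F$. The weights are now polynomially bounded, so the cutoff can be removed again. Modulo polynomials in $z$, which the transform annihilates, each neuron is a multiple of some $\sigma_s(z-a_i\cdot x-b_i)$. A change of variables shows that this function contributes $N^{d-s-1}k_\lambda(N(\theta_i-\theta))$. This proves \eqref{eq:atoms}.

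\emph{The hypotheses of Theorem~\ref{thm:rigid}.} By \eqref{eq:atoms} and the decay of $k_*$, we have $|B_\lambda|\le1/(\lambda N)$ on $\Theta$ outside a set of measure
\[
O\Big(\frac{m\Gamma^d}{W^{d-1}\lambda N^d}\Big)=O\Big(\frac{\Gamma^d}{L\lambda Z}\Big)=o\Big(\frac1{\lambda Z}\Big).
\]
The mean over $x_0$ of $(\lambda N)^{d-1}\E\|G_\lambda\|_p^p$ is $O(\lambda^{2(s+1)}W^{d-1})=O(L^{13(s+1)})$. There are $O(\log N)$ bands, so one deterministic $x_0$ makes all these quantities at most $Z^J$. Fix such an $x_0$. The conditions on the support, on $\|G_\lambda\|_1$ and on $\lambda$ hold as well.

\subsection*{Step 3: The high bands determine the signs}

Let $\theta=(a,b)$ be uniform in $\Theta$ and independent of $\eps$. Apply Theorem~\ref{thm:rigid} to every $G_\lambda$, with independent auxiliary randomness, and let $\K$ collect the resulting variables. They are independent given $(\eps,a)$, so
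\[
I(\eps;\K)\lesssim\frac{N\log N}Z=o(N).
\]
The coordinate $b$ is independent of $(\eps,\K)$. Draw $\eps'$ independently from the conditional law of $\eps$ given $\K$, and mark its transforms with primes. Then $(\eps',\K,b)$ has the same law as $(\eps,\K,b)$.

\emph{The low bands agree.} Both copies of each high band are close to the same function $\Phi$. Hence, with probability $1-o(1)$, the cube $\Box(\theta)$ lies in $\Theta$ and the mean of $|B_\lambda-B'_\lambda|$ over it is at most $2Z^{-J}$ for every dyadic $\lambda$.

Merge the two representations \eqref{eq:atoms} into one for the difference. The expected number of its points in $\Box(\theta)$ is $O(L\Gamma^d)=o(H)$. So with probability $1-o(1)$ there are at most $H$ of them. On these events define
\[
k^{(j)}(a',b')=k_0(a',b')\,e^{ijW(b'+a'\cdot x_0)},\qquad
T(j)=\sum_l\gamma_l\,k^{(j)}\big(N(\theta_l-\theta)\big).
\]
The points outside $\Box(\theta)$ contribute negligibly. Lemma~\ref{lem:prony} therefore gives
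\[
|T(0)|\le\sum_{0<|j|\le H}|T(j)|+o(1).
\]

For $0<|j|\le H$, choose the dyadic $\lambda$ with $\lambda\le|j|W<2\lambda$. The spectrum of $k^{(j)}$ lies within a bounded distance of $jW(x_0,1)$. Since $W\to\infty$, the function
\[
\widehat k_\lambda(\xi,\zeta)=\chi\Big(\frac{\lambda(\xi/\zeta-x_0)}W\Big)\upsilon(\zeta/\lambda)
\]
equals $1$ there. Hence $k^{(j)}=k^{(j)}*k_\lambda$, and \eqref{eq:atoms} yields
\[
|T(j)|\le\int_{[-\Gamma,\Gamma]^d}|k_0(y)|\,\big|(B_\lambda-B'_\lambda)(\theta+y/N)\big|\,dy+O(N^{-2})\lesssim\Gamma^dZ^{-J}.
\]
Because $H\Gamma^dZ^{-J}\to0$, we conclude that
\begin{equation}\label{eq:agree}
B_0(\theta)-B_0'(\theta)\longrightarrow0\quad\text{in probability}.
\end{equation}

\emph{The signs differ.} For large $N$,
\[
\sum_j\Ent(\eps_j\mid\K)\ge\Ent(\eps)-I(\eps;\K)\ge N/2 .
\]
The binary entropy of $t$ is at most $2\sqrt{t(1-t)}$. By Jensen's inequality, it follows that
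\[
\frac1N\sum_j\mathbb P(\eps_j\ne\eps_j')\ge\frac18 .
\]
The coordinate $b$ is independent of $(\eps,\eps')$. So \eqref{eq:read} gives $|\mathcal R_N^{\psi_0}(f_\eps-f_{\eps'})(\theta)|\ge1$ with probability at least $t_0/16$. By \eqref{eq:low} and Markov's inequality,
\[
\mathbb P\big(|B_0(\theta)-B_0'(\theta)|\ge\tfrac12\big)\ge\frac{t_0}{16}-Cc_1^{1/2}.
\]
For sufficiently small $c_1$ this contradicts \eqref{eq:agree}. Proposition~\ref{prop:row} follows, and with it Theorem~\ref{thm:lower}. \qed

\end{document}
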